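# Tight Conditional Lower Bounds for Scheduling Few Job Types on Identical Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goemans and Rothvoss showed that the makespan of $n$ jobs with $d$ different processing times on $m$ identical machines can be minimized in polynomial time for constant $d$. Their algorithm and its fixed-parameter successors are doubly exponential in $d$. Under the Exponential Time Hypothesis (ETH) this is known to be necessary, but only through instances with huge numbers. If the running time may be polynomial in $n$ and in the largest processing time $p_{\max}$, the lower bounds of Jansen, Kahler and Zwanger are only singly exponential. We close this gap with a reduction from 3-SAT that combines three tools:

- A system of equations becomes a scheduling instance whose numbers pay for each equation, but hardly for each variable.
- Five equations suffice to copy a non-negative vector with two non-zero entries, whatever its dimension.
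- The machines can read tables and write to a shared memory, both spread over many small numbers.

Unless the ETH fails, $P||\{C_{\max},C_{\min},C_{\mathrm{envy}}\}$ and bin packing cannot be solved in time $2^{2^{o(d)}}n^{o(d)}p_{\max}^{O(1)}$. So the doubly exponential term is needed even for unary input, and no smaller term allows an exponent $o(d)$ in the textbook running time $n^{O(d)}$.

Under the weaker Satisfiability Hypothesis, we determine the complexity in all four parameters. Bound $d$, $m$, $\log n$ and $\log p_{\max}$ by fixed positive powers of a common quantity. Then the logarithm of the best running time is $\min\{dm,\ d\log n,\ d\log p_{\max},\ m\log p_{\max}\}$, evaluated at these bounds, up to an arbitrarily small power of that quantity.

## 1 Introduction

Splitting a set of jobs evenly among identical machines is a basic scheduling problem, and it is strongly NP-hard. In many applications, the jobs are copies of a few products. This makes the number $d$ of different processing times, or *job types*, a natural parameter. We write $n$ for the number of jobs, $m$ for the number of machines, $p_{\max}$ for the largest processing time and $\langle I\rangle$ for the length of the high-multiplicity encoding. Formal definitions are in Section 2.

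Three kinds of algorithms exploit a small $d$. Up to factors $\langle I\rangle^{O(1)}$, the problem $P||C_{\max}$ can be solved in time $n^{O(d)}$ by dynamic programming, in time $p_{\max}^{O(d)}$ [10, 22], and in time $2^{2^{O(d)}}$ [16]. The first two have $d$ in the exponent of a number from the input. The third avoids this but is doubly exponential. One would like to have both advantages, say in a running time $2^{O(d^2)}(np_{\max})^{O(1)}$.

Jansen, Kahler and Zwanger [12] studied running times of this kind. They gave algorithms with running time $2^{2^{O(d)}}(p_{\max}\langle I\rangle)^{O(1)}$ for the objectives $C_{\max}$, $C_{\min}$ and $C_{\mathrm{envy}}$. Under the ETH, they excluded the running times $d^{O(d^{1-\varepsilon})}(p_{\max}\langle I\rangle)^{O(1)}$, $\langle I\rangle^{o(d/\log d)}p_{\max}^{O(1)}$, $p_{\max}^{O(d^{1-\varepsilon})}$ and $mn^{O(d^{1-\varepsilon})}$. They noted the gap between their upper and lower bounds, which is a full exponential.

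### Our Contributions

We show that the upper bound is the right one. The following theorem contains all four lower bounds above.

**Theorem 1.** *Unless the ETH fails, none of the problems $P||\{C_{\max},C_{\min},C_{\mathrm{envy}}\}$ can be solved in time*
$$\langle I\rangle^{2^{o(d)}}\, n^{o(d)}\, p_{\max}^{O(1)}.$$
*More generally, the same holds for the running time $\langle I\rangle^{2^{o(d^{\varepsilon})}} n^{o(d)} p_{\max}^{O(d^{1-\varepsilon})}$ with any fixed $0<\varepsilon\le1$.*

Under the ETH, the doubly exponential dependency therefore remains if all jobs are listed one by one and all numbers are written in unary. In particular, the $2^{2^{O(d)}}(n\langle I\rangle)^{O(1)}$-time algorithm of Koutecký and Zink [19] for the classical encoding is optimal up to the constant in the top exponent.

A factor $2^{\mathrm{poly}(d)}$ is already excluded by the weaker Satisfiability Hypothesis (SH) of Stearns and Hunt [23].

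**Theorem 2.** *Let $0<\varepsilon\le1$. Unless the SH fails, none of the problems $P||\{C_{\max},C_{\min},C_{\mathrm{envy}}\}$ can be solved in time $\langle I\rangle^{d^{O(1)}}(np_{\max})^{O(d^{1-\varepsilon})}$.*

For few machines, there are two more standard algorithms: the assignment ILP has $dm$ variables, and a dynamic program can keep track of all $m$ loads. When the parameters are polynomially related, the best of the known algorithms is always essentially optimal.

**Theorem 3.** *Fix positive rationals $\alpha_d,\alpha_m,\alpha_n,\alpha_p$ and let*
$$\omega=\min\{\alpha_d+\alpha_m,\ \alpha_d+\alpha_n,\ \alpha_d+\alpha_p,\ \alpha_m+\alpha_p\}.$$
*For an instance, let $\xi\ge2$ be minimal with $d\le\xi^{\alpha_d}$, $m\le\xi^{\alpha_m}$, $\log n\le\xi^{\alpha_n}$ and $\log p_{\max}\le\xi^{\alpha_p}$. The problems $P||\{C_{\max},C_{\min},C_{\mathrm{envy}}\}$ can be solved in time $2^{O(\xi^{\omega}\log\xi)}$. Unless the SH fails, none of them can be solved in time $2^{O(\xi^{\omega-\varepsilon})}$ for any $\varepsilon>0$.*

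Only the lower bound in Theorem 3 is new. The reductions behind the three theorems are unconditional. The main one lets us choose freely between few job types and small numbers. Call a schedule *perfect* if all machines have the same load.

**Theorem 4.** *Given a 3-CNF formula with $s$ clauses and an integer $g$ with $\log s\le g\le s/\log s$, one can compute in time $s^{O(1)}$ a high-multiplicity instance with*
$$m=3s+1,\qquad d=O(g),\qquad \log n=O(s/g),\qquad \log p_{\max}=O\big((s\log s)/g\big)$$
*that has a perfect schedule if and only if the formula is satisfiable.*

For every $g$, the instance has $O(s\log s)$ bits, like the formula, and the dynamic program solves it in time $2^{O(s)}$.

The first tool (Section 3) translates a system of equations into a scheduling instance. The bit length of the processing times is roughly the *sum* of the bit lengths of the equations. This is the main obstacle: cutting one long number into $g$ short ones gains nothing if each piece needs its own equation. The second tool (Section 4) removes the obstacle by controlling all pieces with a constant number of equations. The third tool (Section 5) builds tables and a shared memory. We prove the lower bounds in Section 6. Appendix A gives consequences for bin packing, approximation schemes and the support of optimal solutions.

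### Related Work

Goemans and Rothvoss [9] gave the first polynomial-time algorithm for constant $d$. Koana and Kumabe [18] proved that the problem is fixed-parameter tractable, and Jansen, Ohnesorge and Schumacher [16] improved the running time to $2^{2^{O(d)}}\langle I\rangle^{O(1)}$.

Kowalik et al. [20] proved a doubly exponential lower bound for integer cones of general polytopes. The closest work to ours is that of Jansen, Ohnesorge and Pirotton [14], who excluded the running time $\langle I\rangle^{2^{o(d)}}$ for bin packing under the ETH. Their reduction stores the whole formula in one integer, so a factor $p_{\max}^{O(1)}$ already pays for exhaustive search. We borrow their idea of extracting digits with logarithmically many variables. Jansen, Ohnesorge, Pirotton and Tutas [15] showed that optimal packings can require $2^{\Omega(d)}$ different configurations.

The lower bounds in [12] rest on reductions by Chen, Jansen and Zhang [3], in which $d$ is linear in the size of the formula. For the parameter $m$, see Jansen et al. [13] and Bringmann, Dürr and Węgrzycki [2]. Their bounds in terms of $m$ and the makespan are finer than Theorem 3, but they do not address the dependency on $d$.

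## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$ and $\mathbb N=\{0,1,\dots\}$. Logarithms have base 2.

**Problems.** An instance consists of positive integer processing times $p_1,\dots,p_d$, their multiplicities $n_1,\dots,n_d$ and a number $m$ of machines, all in binary. We set $n=\sum_j n_j$. A schedule assigns every job to a machine, and the load of a machine is the total processing time of its jobs. The objective $C_{\max}$ minimizes the largest load, $C_{\min}$ maximizes the smallest load, and $C_{\mathrm{envy}}$ minimizes their difference. Each of the three optimal values tells us whether a perfect schedule exists.

**Hypotheses.** By the sparsification lemma [11], the ETH implies that there is a $\delta>0$ such that 3-SAT with $s$ clauses cannot be solved in time $O(2^{\delta s})$. The SH [23] says that it cannot be solved in time $2^{O(s^{1-\varepsilon})}$ for any $\varepsilon>0$. We assume throughout that $s$ exceeds a suitable constant and that every clause has exactly three literals, possibly repeated.

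**Systems.** The following measure will govern the size of the processing times.

**Definition 1.** A *system* consists of equations $Ax=b$ with $A\in\mathbb Z^{R\times N}$ and $b\in\mathbb Z^R$, together with positive integer *bounds* $U_1,\dots,U_N$ such that every solution $x\in\mathbb N^N$ satisfies $x_j\le U_j$ for all $j$. The *length* of equation $r$ is
$$\log\Big(2+|b_r|+\sum_j|A_{rj}|U_j\Big).$$
The length of the system is the sum of the lengths of its equations.

Solutions are always non-negative and integral. The bounds are consequences of the equations, not additional constraints. An equation with $J$ terms of $L$ bits each has length only $O(L+\log J)$.

A system *expresses* a relation between some of its variables if the projections of its solutions are exactly the tuples in the relation. We use four shorthands:

- An inequality stands for an equation with a new slack variable.
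- A *bit* is a variable $e$ with the constraint $e\le1$.
- A *unit vector* is a vector of variables with the constraint that they sum to 1.
- Let $e$ be a 0/1-valued expression, and let $F,F'$ be linear expressions that the other constraints confine to $[0,D]$. Then "$e=1\Rightarrow F=F'$" stands for the two inequalities $\pm(F-F')\le D(1-e)$. Their slack variables are at most $2D$.

**Routing.** For Theorem 3, we need the rearrangeability of the Beneš network.

**Theorem 5 (Beneš [1]).** *Every permutation of $\{0,1\}^q$ can be written, in time polynomial in $2^q$, as $\sigma_1\circ\dots\circ\sigma_{2q-1}$, where $\sigma_i$ is a permutation that changes no coordinate other than coordinate $\min\{i,2q-i\}$.*

## 3 Tool 1: From Systems to Schedules

Jansen, Kahler and Zwanger [12] model scheduling problems by asking for a given number of integer points in a polytope $P$ whose sum lies in a polyhedron $Q$. We go in the opposite direction. The proof uses the classical aggregation of equations [8], which is also used for bin packing in [14, 15], and the dummy jobs with which [12] reduces uniform to identical machines.

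**Lemma 1.** *Consider a system with $N$ variables, $R$ equations and length $\Lambda$, and let $\Sigma=\sum_jU_j$. Let $M\ge2$ and $E\subseteq[N]$, and let integer targets $0\le\tau_j\le MU_j$ be given for $j\in E$. In polynomial time, one can compute an instance with*
$$m=M+1,\quad d\le N+4,\quad n=O(M^2\Sigma),\quad \log p_{\max}=O\big(\Lambda+R\log M+\log(M\Sigma)\big).$$
*It has a perfect schedule if and only if the system has $M$ solutions, not necessarily distinct, whose sum has entry $\tau_j$ in every coordinate $j\in E$. Its average load $u$ is an integer smaller than $2p_{\max}$.*

*Proof.* We first turn the targets into upper bounds. Add a variable $x_{N+1}$ with bound $\Sigma$ and the equation $x_{N+1}+\sum_{j\in E}x_j=\Sigma$. Every solution extends uniquely, and we write $Ax=b$ for the extended system. Set
$$n_j=\tau_j\ \ (j\in E),\qquad n_j=MU_j\ \ (j\in[N]\setminus E),\qquad n_{N+1}=M\Sigma-\sum_{j\in E}\tau_j.$$
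In a sum of $M$ solutions, the entries in $E\cup\{N+1\}$ add up to $M\Sigma$, and so do the corresponding numbers $n_j$. The other entries never exceed $n_j$. Hence the sum meets the targets if and only if every entry $j$ is at most $n_j$. Let $\nu=\sum_jn_j$, so that $1\le\nu\le2M\Sigma$.

Next, we aggregate the equations. For $r\in[R+1]$, let
$$B_r=1+|b_r|+\sum_j|A_{rj}|n_j,\qquad\beta_r=B_1\cdots B_{r-1},\qquad\beta=B_1\cdots B_{R+1}.$$
Note that $\sum_r\beta_r(B_r-1)=\beta-1$. For every $j$ with $n_j\ge1$, create $n_j$ jobs *of kind $j$* with processing time
$$p_j=\beta+\sum_r\beta_rA_{rj}.$$
Then $0<p_j<2\beta$. Create also $M(\nu+1)$ *fillers* with processing time $\beta$. Let $v=\nu\beta+\sum_r\beta_rb_r$, so that $0<v<(\nu+1)\beta$.

A set with $x_j\le n_j$ jobs of each kind $j$ and with $x_0$ fillers has total processing time
$$v+\beta\big(x_0+\|x\|_1-\nu\big)+\sum_r\beta_r(A_rx-b_r),$$
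where $x=(x_1,\dots,x_{N+1})$. We have $|A_rx-b_r|<B_r$. Reducing modulo $B_1$, then modulo $B_1B_2$, and so on, shows that the total equals $v$ if and only if $Ax=b$ and $x_0=\nu-\|x\|_1$. There are enough fillers for $M$ such sets. So the desired solutions exist if and only if there are $M$ disjoint sets of jobs with total $v$ each.

Finally, we add a machine for the unused jobs. Let $S$ be the total processing time so far. Because of the fillers, $S>Mv$. Let $u=2S+1$, and add $M$ dummy jobs with processing time $u-v$ and one with processing time $u-(S-Mv)$. The total is now $(M+1)u$, and each dummy job is longer than $u/2$.

A perfect schedule on $M+1$ machines thus has one dummy job per machine, and it yields $M$ disjoint sets with total $v$. Conversely, $M$ such sets and the set of all remaining jobs complete the dummy jobs to a perfect schedule.

There are $\nu+M(\nu+1)+M+1$ jobs of at most $N+4$ types. The bound on $p_{\max}$ follows from $p_{\max}<u=O(M\nu\beta)$ and $\log\beta\le\Lambda+O(R\log M+\log(M\Sigma))$. ∎

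## 4 Tool 2: Copying Sparse Vectors

Let $x$ and $x'$ be vectors of $J$ variables with $L$ bits each. Writing $x=x'$ coordinate by coordinate costs length $\Theta(JL)$, which is too much for us. For sparse vectors, length $O(L+\log J)$ is enough. Index the entries by $0,\dots,J-1$, and write $x\doteq x'$ for the five equations
$$\sum_jj^{\,i}x_j=\sum_jj^{\,i}x'_j\qquad(i=0,\dots,4),$$
where $0^0=1$.

**Lemma 2.** *Let $x,x'\in\mathbb R^J_{\ge0}$, and suppose that $x'$ has at most two non-zero entries. Then $x\doteq x'$ holds if and only if $x=x'$.*

*Proof.* The case $J=1$ and the direction from $x=x'$ are clear. Otherwise, choose indices $j_1\ne j_2$ that cover the support of $x'$. The five equations give $\sum_jf(j)x_j=\sum_jf(j)x'_j$ for every polynomial $f$ of degree at most 4.

For $f(j)=(j-j_1)^2(j-j_2)^2$, the right side is zero. Since $x\ge0$, the vector $x$ vanishes outside $\{j_1,j_2\}$. Now $f(j)=j-j_1$ gives $x_{j_2}=x'_{j_2}$, and $f(j)=j-j_2$ gives $x_{j_1}=x'_{j_1}$. ∎

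The lemma itself is classical. It is the neighborliness of cyclic polytopes [7], and it is familiar from sparse recovery [5]. We use it to let each machine choose which of many job types receives a large number.

## 5 Tool 3: Tables and Shared Memory

In this section, $M\ge2$ and $h\ge1$ are integers, $K=2^\kappa\le M$ with $\kappa\in\mathbb N$, and $D=2^{hK}$. We think of $M$ cells with addresses $0,\dots,M-1$, each holding a digit in base $2^h$. Each block of $K$ consecutive cells forms a *page*, which we view as an integer below $D$. An address variable $a$ always comes with the constraint $a\le M-1$.

We first access a single page. Extracting a digit by repeated halving follows [14], and generating powers with few variables follows [15]. What matters here is that the lengths of the equations form a geometric series.

**Lemma 3.** *Let $e_0,\dots,e_{\kappa-1}$ be bits and $\ell=\sum_i2^ie_i$. Each of the following relations is expressed by a system with $O(\kappa+1)$ variables and equations, length $O(hK)$ and bounds at most $2D$:*

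*(a) $Z<D$, and $z$ is digit number $\ell$ of $Z$ in base $2^h$.*

*(b) $z<2^h$ and $Z=z\,2^{h\ell}$.*

*Proof.* Let $D_i=2^{h2^i}$. Use variables $Z_i\le D_i-1$ for $0\le i\le\kappa$, with $Z_0=z$ and $Z_\kappa=Z$. For each $i<\kappa$, add variables $H_i,H_i'\le D_i-1$ and the constraints
$$Z_{i+1}=D_iH_i+H_i',\qquad e_i=1\Rightarrow Z_i=H_i,\qquad 1-e_i=1\Rightarrow Z_i=H_i'.$$
Then $H_i$ and $H_i'$ are the upper and lower half of the digits of $Z_{i+1}$, and $e_i$ selects one of them. This expresses (a).

For (b), add the equations $Z_i=H_i+H_i'$. They force the other half to be zero, so $Z_{i+1}=D_i^{e_i}Z_i$.

Level $i$ has $O(1)$ equations of length $O(h2^i)$, and these lengths sum to $O(hK)$. ∎

A fixed table can be stored in the coefficients. We arrange its pages in a matrix with $\rho$ rows, which saves a factor $\rho$ in the number of variables at the price of $\rho$ long equations.

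**Lemma 4 (Reading).** *Let $T:\{0,\dots,M-1\}\to\{0,\dots,2^h-1\}$ and $\rho\in[M]$. The relation $z=T(a)$ is expressed by a system with $O(M/(\rho K)+\rho+\kappa)$ variables, $O(\rho+\kappa)$ equations, length $O(\rho(hK+\log M))$ and bounds at most $\max\{2D,M\}$.*

*Proof.* Let $J=\lceil M/(\rho K)\rceil$ and extend $T$ by zeros. For $0\le j<J$ and $0\le i<\rho$, define the page
$$T_{j,i}=\sum_{\ell=0}^{K-1}T\big((j\rho+i)K+\ell\big)\,2^{h\ell}<D.$$
Take the system of Lemma 3(a), unit vectors $y\in\mathbb N^J$ and $y'\in\mathbb N^\rho$, and the constraints
$$a=K\Big(\rho\sum_jjy_j+\sum_iiy_i'\Big)+\ell,\qquad y_i'=1\Rightarrow Z=\sum_jT_{j,i}\,y_j\quad(0\le i<\rho).$$
The first equation determines $y$, $y'$ and $\ell$ from $a$. The implications make $Z$ the page that contains cell $a$, so $z=T(a)$. We have added $O(\rho)$ equations of length $O(hK+\log M)$ each. ∎

The shared memory consists of one variable per page, and its content is the sum over all machines. Let $J=\lceil M/K\rceil$. For an address $a$ and a digit $z$, let $\mathrm{put}(a,z)\in\mathbb N^J$ have the entry $z\,2^{h(a\bmod K)}$ at index $\lfloor a/K\rfloor$ and zeros elsewhere.

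**Lemma 5 (Writing).** *The relation "$z<2^h$ and $x=\mathrm{put}(a,z)$" is expressed by a system with $O(M/K+\kappa)$ variables, $O(\kappa+1)$ equations, length $O(hK+\log M)$ and bounds at most $\max\{2D,M\}$.*

*Proof.* Take the system of Lemma 3(b), a unit vector $y\in\mathbb N^J$, a vector $\bar x\in\mathbb N^J$ of new variables, and the constraints
$$a=K\sum_jjy_j+\ell,\qquad x+\bar x\doteq Dy,\qquad\sum_jx_j=Z.$$
By Lemma 2, $x+\bar x=Dy$. So all entries of $x$ and $\bar x$ are at most $D$, and $x$ vanishes outside index $\lfloor a/K\rfloor$. There it equals $Z=z\,2^{h(a\bmod K)}$.

Conversely, $x=\mathrm{put}(a,z)$ extends to a solution with $\bar x=Dy-x\ge0$. We have added $O(1)$ equations of length $O(hK+\log M)$. ∎

## 6 Complexity

### 6.1 Simulating a Network of Constraints

Both of our reductions pass through the following problem.

**Definition 2.** A *network* consists of nodes $0,\dots,M-1$ with $M\ge2$, permutations $\pi_1,\dots,\pi_c$ of the nodes with $c\ge1$, a label $\lambda_v\in\{0,1\}^w$ for each node $v$, and one Boolean circuit $C$ of binary NAND gates with $(c+2)w$ inputs. We write $t$ for the total number of inputs and gates of $C$. The network is *satisfiable* if there are states $z_v\in\{0,1\}^w$ with
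$$C\big(\lambda_v,z_v,z_{\pi_1(v)},\dots,z_{\pi_c(v)}\big)=1\qquad\text{for all nodes }v.$$

Each machine will choose a node, read its label and its neighbors from tables, and guess the states. The shared memory checks that all guesses agree. The parameter $L$ is the number of bits that a page may hold.

**Proposition 1.** *Given a network and an integer $L$ with $\log(Mt)\le L\le Mw$, one can compute in time $(Mt)^{O(1)}$ an instance with $m=M+1$,*
$$d=O\Big(t+c\log M+\frac{cMw}{L}\Big),\qquad\log n=O(L),\qquad\log p_{\max}=O\big((t+cL)\log M\big)$$
*that has a perfect schedule if and only if the network is satisfiable.*

*Proof.* Let $h=\min\{w,L\}$, and let $K$ be the largest power of two that is at most $L/h$. Then $K\le M$ and $hK\le L$. We cut each $w$-bit string $z$ into $f=\lceil w/h\rceil$ *fields* $z[1],\dots,z[f]$ of at most $h$ bits, which we read as integers. Let $k=\lceil\log M\rceil\le L$, and let $K'$ be the largest power of two that is at most $\min\{L/k,M\}$.

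*The system.* There are address variables $a_0,\dots,a_c$ and vectors $\lambda,z^0,\dots,z^c$ of $w$ bits each. Each field and its complement with respect to $2^h-1$ get a variable, defined by one equation of length $O(h)$. We impose the following constraints.

1. $C(\lambda,z^0,\dots,z^c)=1$. A gate with input bits $e,e'$ and output bit $e''$ is expressed by $2\le e+e'+2e''\le3$.
2. $a_j=\pi_j(a_0)$ for $j\in[c]$. We use Lemma 4 with $k$-bit digits, $K'$ digits per page and $\rho=k$.
3. $\lambda[\phi]=\lambda_{a_0}[\phi]$ for $\phi\in[f]$. We use Lemma 4 with $h$, $K$ and $\rho=1$.
4. $X=\mathrm{put}(a_0,1)$. Here and in the next item, we use Lemma 5 with $h$ and $K$.
5. For $j\in[c]$ and $\phi\in[f]$,
$$X^{j,\phi}\doteq\mathrm{put}\big(a_0,z^0[\phi]\big)+\mathrm{put}\big(a_j,2^h-1-z^j[\phi]\big).$$

The right side in item 5 has at most two non-zero entries, so this constraint is an equality by Lemma 2. We give the entries of $X$ and $X^{j,\phi}$ the bound $2^{hK+1}$. Only these variables have targets:
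$$\sum_v\mathrm{put}(v,1)\ \text{ for }X,\qquad\sum_v\mathrm{put}(v,2^h-1)\ \text{ for each }X^{j,\phi}.$$
All target entries are below $2^{hK}$, so Lemma 1 applies.

*Correctness.* Consider any $M$ solutions. Each contributes one power of two to one entry of the sum of the vectors $X$. The entries of the target have $M$ binary ones in total, and a sum of $i$ powers of two has at most $i$ binary ones. If two solutions had the same $a_0$, we could merge their contributions into one power of two, and the sum would have fewer than $M$ ones. So the target of $X$ is met if and only if $a_0$ takes each value $0,\dots,M-1$ exactly once.

Suppose that this is the case, and write $z_v^0,\dots,z_v^c$ for the bit vectors of the solution with $a_0=v$. The map $\mathrm{put}$ is linear in its second argument and $\pi_j$ is a permutation. Hence the target of $X^{j,\phi}$ is met if and only if
$$\sum_v\mathrm{put}\big(v,z^0_v[\phi]\big)=\sum_v\mathrm{put}\big(\pi_j(v),z^j_v[\phi]\big).$$
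Each side writes exactly one digit into every cell. Expansions in base $2^h$ are unique, so all targets are met if and only if $z_v^j=z^0_{\pi_j(v)}$ for all $v$ and $j$.

In that case, items 1 and 3 show that the states $z_v=z_v^0$ satisfy the network. Conversely, satisfying states give one solution per node $v$, with $a_0=v$, $z^0=z_v$ and $z^j=z_{\pi_j(v)}$, and these solutions meet all targets.

*Size.* If $w\le L$, then $f=1$ and $K>L/(2w)$. If $w>L$, then $K=1$ and $f\le2w/L$. In both cases,
$$fM/K\le2Mw/L,\qquad f\log K\le\log M,\qquad fL\le L+w.$$
Moreover, $cf\le cw\le t$, $\log M\le L$ and $M/(kK')=O(M/L+1)$. Lemmas 4 and 5 give the following totals, up to constant factors.

| Part | Variables | Equations | Length |
|---|---|---|---|
| Bits, fields and item 1 | $t$ | $t$ | $t$ |
| Item 2 | $c(M/L+\log M)$ | $c\log M$ | $cL\log M$ |
| Items 3–5 | $c(Mw/L+\log M)$ | $t+c\log M$ | $t+cL$ |

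All bounds are at most $2^{L+1}$, and there are $(Mt)^{O(1)}=2^{O(L)}$ variables. So $M\Sigma=2^{O(L)}$. Lemma 1 now yields the stated values of $d$, $n$ and $p_{\max}$. ∎

### 6.2 Lower Bounds for Few Job Types

*Proof of Theorem 4.* Create one node for each of the $M=3s$ occurrences of a literal. Let $\pi_1$ cycle through the occurrences of each variable, let $\pi_2$ cycle through the three occurrences in each clause, and let $\pi_3=\pi_2\circ\pi_2$.

A state has two bits: the value of the variable and the truth value of the literal. The label is the sign of the literal, padded to two bits. At node $v$, the circuit checks that

- the value bits of $v$ and $\pi_1(v)$ agree,
- the truth bit of $v$ matches its value bit and its sign, and
- one of $v,\pi_2(v),\pi_3(v)$ has truth bit 1.

This network is satisfiable if and only if the formula is. It has $c=3$, $w=2$ and $t=O(1)$.

Apply Proposition 1 with $L=\lceil s/g+\log(Mt)\rceil$. We have $L\le Mw$, and $L=\Theta(s/g)$ because $s/g\ge\log s$. So $d=O(\log s+g)=O(g)$, $\log n=O(s/g)$ and $\log p_{\max}=O((s\log s)/g)$. ∎

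*Proof of Theorem 1.* The first claim is the case $\varepsilon=1$ of the second. Suppose that an algorithm has running time
$$\langle I\rangle^{2^{\varphi(d)}}\,n^{\psi(d)}\,p_{\max}^{\gamma d^{1-\varepsilon}}$$
with $\varphi(d)=o(d^\varepsilon)$, $\psi(d)=o(d)$ and a constant $\gamma>0$. We may assume that $\varphi$ and $\psi$ are non-negative and non-decreasing. Let $c_0\ge1$ bound the constants hidden in Theorem 4.

Fix a constant $\Gamma\ge1$ and apply Theorem 4 with $g=\lceil(\Gamma\log s)^{1/\varepsilon}\rceil$. Since $\langle I\rangle=s^{O(1)}$ and $\varphi(c_0g)=o(\log s)$, the first factor is $2^{s^{o(1)}}$. The logarithm of the second factor is at most $\psi(c_0g)\cdot c_0s/g=o(s)$. The logarithm of the third is at most
$$\gamma(c_0g)^{1-\varepsilon}\cdot\frac{c_0s\log s}{g}\le\frac{\gamma c_0^2\,s\log s}{g^\varepsilon}\le\frac{\gamma c_0^2}{\Gamma}\,s.$$
As $\Gamma$ is arbitrary, 3-SAT can be solved in time $O(2^{\delta s})$ for every $\delta>0$. This contradicts the ETH. ∎

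*Proof of Theorem 2.* Suppose that the running time is $\langle I\rangle^{O(d^\gamma)}(np_{\max})^{O(d^{1-\varepsilon})}$ for an integer $\gamma\ge1$. Apply Theorem 4 with $g=\lceil s^{1/(2\gamma)}\rceil$. The logarithm of the running time is
$$O\big(\sqrt s\,\log s+s^{1-\varepsilon/(2\gamma)}\log s\big),$$
which contradicts the SH. ∎

### 6.3 Lower Bounds for Few Machines

With fewer machines, each machine must check many clauses while still having few neighbors. We achieve this by routing the formula through a hypercube. Routing is a standard way to give formulas a regular structure; see [21] and, for lower bounds via Beneš networks, [4].

**Proposition 2.** *Given a 3-CNF formula with $s$ clauses and integers $2\le M_0\le s$ and $\log s\le L_0\le s$, one can compute in time $s^{O(1)}$ an instance with $m\le M_0+1$, $\log n=O(L_0)$,*
$$d=O\Big(\Big(\frac s{M_0}+\frac s{L_0}\Big)\log^2s\Big),\qquad\log p_{\max}=O\Big(\Big(\frac s{M_0}+L_0\Big)\log^3s\Big)$$
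*that has a perfect schedule if and only if the formula is satisfiable.*

*Proof.* Repeat clauses until their number is the next power of two, and repeat one literal in each clause. The occurrences of literals can then be identified with the *positions* in $\{0,1\}^q$, where $4s\le2^q<8s$, such that the four positions of a clause differ only in the last two coordinates.

Let $\sigma$ cycle through the positions of each variable. Truth assignments correspond to maps $\chi:\{0,1\}^q\to\{0,1\}$ with $\chi\circ\sigma=\chi$. Write $\sigma=\sigma_1\circ\dots\circ\sigma_{2q-1}$ as in Theorem 5. The formula is satisfiable if and only if there are maps $\chi_0,\dots,\chi_{2q-1}$ such that $\chi_0$ satisfies every clause,
$$\chi_i=\chi_{i-1}\circ\sigma_i\ \text{ for all }i\in[2q-1],\qquad\text{and}\qquad\chi_{2q-1}=\chi_0.$$

Let $M=2^k$ be the largest power of two that is at most $M_0$. Then $1\le k\le q-2$. The nodes are the strings in $\{0,1\}^k$, and $\pi_j$ flips coordinate $j$ for $j\in[k]$. A node owns the positions that start with it.

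For each position that a node owns, its state holds the $2q$ values of $\chi_0,\dots,\chi_{2q-1}$. Its label holds the sign of the literal and $2q-1$ bits that tell which of the $\sigma_i$ move the position. So $c=k$ and $w=2q\cdot2^{q-k}=O((s\log s)/M_0)$.

Every clause lies within one node. If $\sigma_i$ moves a position owned by $v$, it flips coordinate $j=\min\{i,2q-i\}$. The image is owned by $\pi_j(v)$ if $j\le k$, and by $v$ otherwise. Its place in that node's state does not depend on $v$. Hence one circuit with $O(w)$ gates checks all conditions at every node, and $t=O(cw)=O((s\log^2s)/M_0)$.

Apply Proposition 1 with $L=\lceil L_0+\log(Mt)\rceil$. We have $L=\Theta(L_0)$ and $L\le Mw=\Theta(s\log s)$, and the claimed bounds follow. ∎

*Proof of Theorem 3.* The upper bound is proved in Appendix B. For the lower bound, we may assume $\varepsilon<\omega$. Let $\eta=s^{1/\omega}$ and apply Proposition 2 with
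$$M_0=\big\lceil\min\{s,\eta^{\alpha_m}\}\big\rceil,\qquad L_0=\big\lceil\min\{s,\eta^{\alpha_n},\eta^{\alpha_p}\}\big\rceil.$$
By the definition of $\omega$,
$$\frac s{M_0}\le\max\{1,\eta^{\omega-\alpha_m}\}\le\min\{\eta^{\alpha_d},\eta^{\alpha_p}\},\qquad\frac s{L_0}\le\max\{1,\eta^{\omega-\alpha_n},\eta^{\omega-\alpha_p}\}\le\eta^{\alpha_d}.$$
So $d$, $m$, $\log n$ and $\log p_{\max}$ exceed $\eta^{\alpha_d}$, $\eta^{\alpha_m}$, $\eta^{\alpha_n}$ and $\eta^{\alpha_p}$, respectively, by at most a factor $O(\log^3s)$. Hence $\xi\le\eta\,(\log s)^{O(1)}$.

An algorithm with running time $2^{O(\xi^{\omega-\varepsilon})}$ would decide the formula in time $2^{s^{1-\varepsilon/\omega}(\log s)^{O(1)}}$, which contradicts the SH. ∎

## 7 Conclusion and Future Work

Under the ETH, the doubly exponential cost of scheduling $d$ job types is not caused by the binary encoding. Under the SH, the standard algorithms are essentially optimal whenever $d$, $m$, $\log n$ and $\log p_{\max}$ are polynomially related. Both results rest on the fact that a machine can address any of $\Theta(d)$ job types through a constant number of equations.

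We have not excluded the running time $2^{2^{o(d)}}p_{\max}^{o(d)}\langle I\rangle^{O(1)}$. In Theorem 1, the exponent of $n$ is tight up to a constant, but a growing exponent of $p_{\max}$ is traded against the doubly exponential term. The reason is the factor $\log s$ in Theorem 4. Removing it while keeping the other bounds would compress every formula with $s$ clauses to $O(s)$ bits, so a different approach seems necessary. It would also be interesting to extend Theorem 3 to uniform machines, with the number of speeds as a fifth parameter.

## A Applications

**Corollary 1.** *The lower bounds of Theorems 1–3 hold, under the same hypotheses, for deciding whether items fit into $m$ bins of a given capacity. They also hold for minimizing the sum of squared loads and for $P||\sum w_jC_j$ with $w_j=p_j$.*

*Proof.* An instance from Lemma 1 has total processing time $mu$. So its jobs fit into $m$ bins of capacity $u$ if and only if there is a perfect schedule. The sum of squared loads is at least $mu^2$, with equality exactly for perfect schedules. If $w_j=p_j$, then $2\sum w_jC_j$ is the sum of the squared loads plus the sum of the squared processing times of all jobs. ∎

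**Corollary 2.** *Unless the ETH fails, $P||C_{\max}$ has no $(1+\varepsilon)$-approximation scheme with running time $2^{2^{o(d)}}(n\langle I\rangle/\varepsilon)^{O(1)}$.*

*Proof.* For $\varepsilon=1/(2p_{\max})$, we have $(1+\varepsilon)u<u+1$. So the scheme decides whether the instances of Theorem 4 have a perfect schedule, within a running time that the proof of Theorem 1 excludes. ∎

The last application needs no hypothesis. The *configuration* of a machine is the vector that counts its jobs of each type. Eisenbrand and Shmonin [6] showed that every point in the integer cone of a finite set $Y\subseteq\mathbb Z^N$ with entries of absolute value at most $\Delta$ is generated by at most $2N\log(4N\Delta)$ elements of $Y$. With one extra coordinate that counts machines, some optimal schedule therefore uses only $O(d\log n)$ different configurations. This is tight in the whole range of Theorem 4.

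**Corollary 3.** *For all sufficiently large $s$ and all integers $g$ with $\log s\le g\le s/\log s$, there is an instance of $P||C_{\max}$ with $d=O(g)$ and $\log n=O(s/g)$ in which every optimal schedule uses at least $3s=\Omega(d\log n)$ different configurations.*

*Proof.* Apply Theorem 4 to a satisfiable formula. Every optimal schedule is perfect. By the proof of Proposition 1, it has $3s$ machines with pairwise different numbers of jobs of kind $a_0$. It remains to show that no other job has the same processing time as these.

The column of $a_0$ is non-zero and differs from all other columns. Indeed, the only other variable in the constraint $a_0\le M-1$ is its slack, which occurs in no further equation, whereas $a_0$ does. For kinds $j\ne j'$ that have jobs, $|A_{rj}-A_{rj'}|<B_r$ holds for all $r$. So different columns give different processing times, by the modular argument in Lemma 1. The fillers correspond to the zero column, and the dummy jobs are longer than all other jobs. ∎

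## B Omitted Proofs

*Proof of the upper bound in Theorem 3.* We have $\langle I\rangle=\xi^{O(1)}$ and $\log(dm)=O(\log\xi)$. Each of the four terms in $\omega$ is achieved by a known method. We omit factors $\xi^{O(1)}$.

*The term $\alpha_d+\alpha_m$.* The assignment ILP has one variable for each pair of a job type and a machine, and two more for a lower and an upper bound on the loads. Kannan's algorithm [17] solves an ILP with $N$ variables in time $N^{O(N)}$ times a polynomial in its encoding length. This gives $2^{O(\xi^{\alpha_d+\alpha_m}\log\xi)}$.

*The term $\alpha_d+\alpha_n$.* There are at most $(n+1)^d$ sub-multisets of the jobs, and hence at most that many possible loads. Try all pairs of them as lower and upper bounds. For each pair, a dynamic program computes which sub-multisets can be placed on the first $i$ machines within these bounds. This takes time $(n+1)^{O(d)}=2^{O(\xi^{\alpha_d+\alpha_n})}$.

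For the other two terms, we use the balancing lemma of Govzmann et al. [10], of which [12] contains a proof. For each of the three objectives, it gives an optimal schedule in which every machine receives at least $n_j/m-p_{\max}$ jobs of each type $j$. We therefore assign $\max\{0,\lceil n_j/m\rceil-p_{\max}\}$ jobs of type $j$ to every machine in advance. This adds the same load everywhere and leaves at most $dmp_{\max}$ jobs.

*The term $\alpha_d+\alpha_p$.* On the remaining jobs, the previous dynamic program takes time $(dmp_{\max}+1)^{O(d)}=2^{O(\xi^{\alpha_d+\alpha_p})}$.

*The term $\alpha_m+\alpha_p$.* Process the remaining jobs one by one and store all reachable load vectors. There are at most $(dmp_{\max}^2+1)^m$ of them, so this takes time $2^{O(\xi^{\alpha_m+\alpha_p})}$. ∎
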